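# Local Minima of Kruskal's Stress Are Near-Optimal for Arbitrary Dissimilarities After a Polylogarithmic Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric multidimensional scaling (MDS) fits points to dissimilarities by locally minimizing Kruskal's stress. Existing guarantees for the resulting local minima concern exact data and a squared variant of the objective, or carry an additive error that decays only inversely with the embedding dimension. We prove a multiplicative guarantee for arbitrary dissimilarities. In dimension $k\ge\mathrm{poly}(\ell,1/\varepsilon,\log(1/\eta))$, every local minimum either has stress within a factor $1+\varepsilon$ of the best $\ell$-dimensional configuration, or has relative stress at most $\eta$. The dimension does not depend on the number of points. The second alternative disappears once $k$ is polylogarithmic in the condition number of the comparison configuration. For $\ell=1$ we obtain the factor $1+48/(k-29)$ with no additive error. The proof builds nearly length-preserving motions of the configuration from resolvent estimates that treat all spatial scales at once.

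## 1. Introduction

Multidimensional scaling is one of the oldest methods of nonlinear dimensionality reduction. Given dissimilarities $\delta_{ij}=\delta_{ji}\ge0$ between $n$ objects, it seeks a configuration $Y\in\mathbb R^{n\times k}$, with rows $y_i$, that minimizes the raw stress (Kruskal, 1964)
$$
\sigma(Y)=\sum_{i<j}\big(\delta_{ij}-\|y_i-y_j\|\big)^2 .
$$
This objective is nonconvex and has non-global local minima (Trosset and Mathar, 1997). In practice it is nevertheless minimized by local search.

A common remedy is to search in a dimension $k$ above the dimension $\ell$ of interest. At $k=n-1$ every local minimum is global (de Leeuw, 1993), but no dimension reduction remains. Recent work shows that a small lift suffices when the data are exact Euclidean distances and the objective compares *squared* distances. MDS, however, is usually run with Kruskal's objective on data that are not Euclidean. This leaves a basic question. *For arbitrary dissimilarities, does a dimension independent of $n$ make every local minimum of stress competitive with the best $\ell$-dimensional fit?*

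**Contribution.** For $\ell=1$ we show that the answer is yes. For every $\ell$ we show that it is yes up to an additive error that is exponentially small in a power of $k$. The best earlier bound we know has additive error of order $1/k$. We also remove the additive error when $k$ is polylogarithmic in a condition number.

**We make no assumption on the dissimilarities.** They need not be Euclidean, satisfy the triangle inequality, or follow a noise model. We do not know whether the logarithmic factor can be removed for $\ell\ge2$, and our exponents are not optimized.

### 1.1 Prior works

**Algorithms for MDS.** Demaine et al. (2021) prove hardness and give an additive approximation scheme for the Kamada–Kawai weighting of stress. They note that the quality of the minima found by local search lacks a mathematical explanation. Bakshi et al. (2023) give algorithms based on the Sherali–Adams hierarchy and ask for guarantees for raw stress. These works design new algorithms, whereas we bound all local minima of the standard objective.

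**Landscape of the squared stress.** For complete, exact distances in $\mathbb R^\ell$, Criscitiello et al. (2026) show that the squared stress has no spurious local minima when $k\gtrsim\ell+\sqrt{\ell n}$. Criscitiello (2026) improves this to $k\ge2(\ell+1)$, and Yan and Zhao (2026) to $k\ge\ell+1$. The squared stress is a fixed quadratic in the Gram matrix. The curvature of Kruskal's stress depends on the configuration and is unbounded at close pairs.

**Amplitude losses.** Dimension lifting is a Burer–Monteiro factorization (Burer and Monteiro, 2003), and stress is an amplitude loss of the kind used in phase retrieval. The closest result to ours is McRae's (2025) deterministic bound for such losses, which we compare with in Section 3.1. We borrow from that work the idea of testing the Hessian along the residual $Z-YQ$ of a comparison configuration $Z$, averaged over coordinate directions. Averaging of this kind appears in Mei et al. (2017). Our new step is to correct these directions so that they barely change any distance.

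### 1.2 Notation and preliminaries

**Matrix notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. For symmetric $M$, let $M[X]=\operatorname{tr}(X^\top MX)$. For a matrix $V$ with rows $v_i$, let $v_{ij}=v_i-v_j$. The Laplacian $L(w)$ of real weights $w_{ij}$ is the symmetric matrix with $L(w)[V]=\sum_{i<j}w_{ij}\|v_{ij}\|^2$.

Unmarked sums run over pairs $i<j$, and we often omit the subscript $ij$. Logarithms have base 2, and $\lesssim$ hides absolute constants. Since stress is translation invariant, all configurations are centered.

**Second-order stationary points.** Let $d_{ij}=\|y_{ij}\|$. We call $Y$ a *second-order stationary point* (SOSP) if $d_{ij}>0$ whenever $\delta_{ij}>0$, the gradient of $\sigma$ at $Y$ vanishes, and the Hessian is positive semidefinite. Every local minimum is an SOSP (de Leeuw, 1984). Indeed, the first condition follows from
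$$
\sigma(Y+tV)+\sigma(Y-tV)-2\sigma(Y)=-4|t|\sum_{d_{ij}=0}\delta_{ij}\|v_{ij}\|+O(t^2).
$$

At an SOSP, put $b=\delta/d$ and $u_{ij}=y_{ij}/d_{ij}$. If $d_{ij}=0$, put $b_{ij}=0$ and choose any unit vector $u_{ij}=-u_{ji}$. The stationarity conditions read
$$
L(b-1)Y=0,\qquad
\sum b_{ij}\big(\|v_{ij}\|^2-\langle u_{ij},v_{ij}\rangle^2\big)\le\sum\|v_{ij}\|^2\quad\text{for all }V\in\mathbb R^{n\times k}.\tag{1}
$$
In particular, $\sum\delta d=\sum d^2$.

## 2. Main quantities

### 2.1 The low-dimensional benchmark

Let
$$
\mathrm{OPT}_\ell=\min_{Z\in\mathbb R^{n\times\ell}}\sigma(Z),\qquad\|\delta\|^2=\sum\delta_{ij}^2 .
$$
The *relative stress* of $Y$ is $\sigma(Y)/\|\delta\|^2$. An $\ell$-dimensional description is useful when $\mathrm{OPT}_\ell\ll\|\delta\|^2$. In this regime an additive error of $\|\delta\|^2/k$ can far exceed the benchmark.

### 2.2 The misalignment ratio

For $Y\in\mathbb R^{n\times k}$ with $\sigma(Y)>0$ and $Z\in\mathbb R^{n\times\ell}$, define
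$$
\rho(Y,Z)=\max\Big\{1,\ \min_{\|Q\|_{\rm op}\le1}\frac{n\|Z-YQ\|^2}{\sigma(Y)}\Big\}.
$$
This ratio can be large. Take distinct points on a line as $Y$, and obtain $Z$ by bending the line with amplitude $h$. If $\delta$ records the distances of $Z$, then $\sigma(Y)=O(h^4)$ while the numerator has order $h^2$. It is therefore important that our bound involves only $\log\rho$.

## 3. Local minima of stress

Section 3.1 states the main bound. Section 3.2 removes its additive error in terms of a condition number, and Section 3.3 gives a sharper result for one-dimensional benchmarks.

### 3.1 Every local minimum is near-optimal or an almost perfect fit

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta$ be arbitrary nonnegative dissimilarities, let $Y\in\mathbb R^{n\times k}$ be an SOSP with $\sigma(Y)>0$, and let $Z\in\mathbb R^{n\times\ell}$. Then*
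$$
\sigma(Y)-\sigma(Z)\le C\,\frac{\ell^{1/4}\log\big(2k\,\rho(Y,Z)\big)}{k^{1/16}}\;\sigma(Y).
$$

The ratio $\rho$ can be eliminated by taking $Q=0$.

**Corollary 1.** *Let $\varepsilon,\eta\in(0,1/2]$ and*
$$
k\ge C'\ell^4\varepsilon^{-16}\log^{16}\frac{\ell}{\varepsilon\eta},
$$
*where $C'$ is an absolute constant. For every $n$ and every $\delta$, each SOSP $Y\in\mathbb R^{n\times k}$ satisfies at least one of the following.*

1. $\sigma(Y)\le(1+\varepsilon)\,\mathrm{OPT}_\ell$.
2. $\sigma(Y)\le\eta\,\|\delta\|^2$.

If $\mathrm{OPT}_\ell\ge\eta\|\delta\|^2$, the first alternative always holds.

**Relation to prior work.** Theorem 2 of McRae (2025), applied to the measurement matrices $(e_i-e_j)(e_i-e_j)^\top$, gives
$$
\sigma(Y)-\sigma(Z)\le\frac{n\|Z-YQ\|^2}{k-1}\qquad\text{for every }Q.
$$
That bound has a better exponent in $k$ and covers general measurements, but it is linear in the misalignment. It yields the conclusion of Corollary 1 at $k$ of order $1/(\varepsilon\eta)$. Theorem 1 reduces the dependence on $1/\eta$ from linear to polylogarithmic.

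#### 3.1.1 Proof outline of Theorem 1

The full proof is in Appendix A. Let $X=Z-YQ$, and let $T$ be the matrix $L(b-1)$ with large ratios $b_{ij}$ capped. Up to a small error, $\sigma(Y)-\sigma(Z)\le T[X]$.

By (1), $T[V]$ is bounded by the squared first-order change in distances under the motion $V$. For a column $x$ of $X$, we therefore seek motions $V^a\approx xe_a^\top$, $a=1,\dots,k$, that nearly preserve distances. We find them in three steps.

1. We dominate $\pm T$ by a positive definite form, in which we measure $V^a-xe_a^\top$.
2. We choose the $V^a$ by least squares. A large residual would produce Laplacians $\Omega^a$ that detect all $k$ coordinates of $Y$.
3. We turn these Laplacians into bounded operators using resolvents, and at each point we project away the at most $\ell$ directions in which they detect $Z$. The projected operators annihilate $Z$. They nearly annihilate $Y$ too, because $Y$ and $Z$ have similar distances. This bounds the residual.

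The logarithm counts the dyadic resolvent parameters used.

### 3.2 Extension to a purely multiplicative bound

For $Z\in\mathbb R^{n\times\ell}$ of rank $\ell$, define the condition number
$$
\kappa(Z)=\frac{\max_{i,j}\max\{\delta_{ij},\|z_{ij}\|\}}{\sqrt{\lambda_{\min}(Z^\top Z/n)}} .
$$

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$ and $k\ge C'\ell^4\varepsilon^{-16}\log^{16}(2\ell\kappa(Z)/\varepsilon)$. Then every SOSP $Y\in\mathbb R^{n\times k}$ satisfies $\sigma(Y)\le(1+\varepsilon)\sigma(Z)$.*

### 3.3 A sharper bound for one-dimensional benchmarks

For $\ell=1$, an argument on triangles removes the logarithm.

**Theorem 3.** *For $k\ge30$ and arbitrary $\delta$, every SOSP $Y\in\mathbb R^{n\times k}$ satisfies*
$$
\sigma(Y)\le\Big(1+\frac{48}{k-29}\Big)\mathrm{OPT}_1 .
$$

## 4. Conclusion

After a lift to a dimension independent of the number of points, every local minimum of Kruskal's stress competes with the best low-dimensional fit, up to an exponentially small additive error. This holds for arbitrary dissimilarities.

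The results concern complete data with equal weights. They bound the stress of the lifted configuration, and they do not address running time or rounding back to $\mathbb R^\ell$. The main remaining question is whether Theorem 3 extends to a factor $1+O(\ell/k)$ for all $\ell$.

## References

- A. Bakshi, V. Cohen-Addad, S. B. Hopkins, R. Jayaram and S. Lattanzi. Metric embeddings beyond bi-Lipschitz distortion via Sherali–Adams. arXiv:2311.17840, 2023.
- S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 2003.
- C. Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799, 2026.
- C. Criscitiello, A. D. McRae, Q. Rebjock and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. arXiv:2507.15662, version of 2026.
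- E. B. Davies and J. M. Lindsay. Non-commutative symmetric Markov semigroups. *Mathematische Zeitschrift*, 1992.
- J. de Leeuw. Differentiability of Kruskal's stress at a local minimum. *Psychometrika*, 1984.
- J. de Leeuw. Fitting distances by least squares. UCLA technical report, 1993.
- E. Demaine, A. Hesterberg, F. Koehler, J. Lynch and J. Urschel. Multidimensional scaling: Approximation and complexity. *ICML*, 2021.
- J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*, 1964.
- A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. arXiv:2511.19045, 2025.
- S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- M. W. Trosset and R. Mathar. On the existence of nonglobal minimizers of the stress criterion for metric multidimensional scaling. *Proceedings of the ASA Statistical Computing Section*, 1997.
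- L. Yan and H. Zhao. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531, 2026.

## A. Omitted proofs

### A.1 Full proof of Theorem 1

We may assume $\sigma(Z)\le\sigma(Y)$, and we rescale $\delta,Y,Z$ so that $\sigma(Y)=1$. For each pair, put
$$
d^*_{ij}=\|z_{ij}\|,\qquad r=\delta-d,\qquad f=d^*-d,\qquad D^2=d^2+d^{*2}.
$$
Then $\sum r^2=1$, $\sum f^2\le4$ and $D^2\le3d^2+2f^2$. We use the seminorm
$$
|M|_D=\Big(\sum_{i,j=1}^nD_{ij}^2|M_{ij}|^2\Big)^{1/2},
$$
whose properties and extension to block matrices are in Appendix B.

Let $Q$ attain the minimum in $\rho=\rho(Y,Z)$, and set
$$
X=Z-YQ,\qquad\nu_j=2^jn/\rho,\qquad\mathcal L=\log(2k\rho),\qquad\tau=\ell^{1/4}k^{-1/16}\mathcal L .
$$
Thus $\nu_0\le n$ and $\nu_0\|X\|^2\le1$. We must show $1-\sigma(Z)\lesssim\tau$. We may assume $\tau\le1/2$, which gives $\ell\le k^{1/4}$.

Put $\Lambda=1/\tau\ge2$ and $\bar b=\min\{b,\Lambda\}$. Call a pair *irregular* if $b>2$ or $d^*>2d$. Define
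$$
T=L(\bar b-1),\qquad H=L(\bar b\,\mathbf 1_{\rm irregular}),\qquad
\mathcal S(V)=\sum_{D_{ij}>0}\frac{\langle y_{ij},v_{ij}\rangle^2}{D_{ij}^2}.
$$

**Lemma A.1 (capping).**

*(a)* $1-\sigma(Z)\le T[X]+12/\Lambda$.

*(b) For $x\in\mathbb R^n$ and $A^1,\dots,A^k\in\mathbb R^{n\times k}$, the motions $V^a=xe_a^\top-A^a$ satisfy*
$$
\sum_aT[V^a]\le10\sum_a\mathcal S(V^a)+2H[x]+2\sum_aH[A^a].
$$

*(c) We have $H[Y]+|H|_D+|T|_D\lesssim\Lambda$ and $\|H\|_{\rm op},\|T\|_{\rm op}\le\Lambda n$. Moreover, $|\langle V,TY\rangle|\le H[V]^{1/2}$ for all $V$.*

*Proof.* Let $p=(b-\bar b)d$, so that $r=(\bar b-1)d+p$. If $p>0$, the pair is irregular, $\bar b=\Lambda$, $p\le r$ and $d\le2r/\Lambda$. Hence $\sum p^2\le1$ and $\sum pd\le2/\Lambda$. By (1), $TY=-L(b-\bar b)Y$ and $\sum rd=0$.

(a) Expanding $T[Z]=\sum(\bar b-1)(d+f)^2$ gives
$$
1-\sigma(Z)=\sum(2rf-f^2)=T[Z]+\sum pd+2\sum pf-\sum\bar bf^2 .
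$$
Since $\|Q\|_{\rm op}\le1$,
$$
T[Z]=T[X]+2\langle Z,TYQ\rangle-T[YQ]\le T[X]+2\sum pd^*+\sum pd .
$$
Therefore $1-\sigma(Z)\le T[X]+4\sum pd+\sum(4pf-\bar bf^2)$. Each term of the last sum is at most $4p^2/\Lambda$.

(b) The inequality in (1) remains true with $\bar b$ in place of $b$. Thus $T[V]\le\sum\bar b\langle u,v\rangle^2$. Regular pairs have $\bar b\le2$ and $D^2\le5d^2$, so they contribute at most $10\,\mathcal S(V)$. For irregular pairs, use
$$
\sum_a\langle u_{ij},v^a_{ij}\rangle^2\le2(x_i-x_j)^2+2\sum_a\|A^a_i-A^a_j\|^2,
$$
where $A_i^a$ is row $i$ of $A^a$.

(c) An irregular pair has $d\le r$ or $d\le f$, so $\sum_{\rm irregular}D^2\lesssim1$. This bounds $H[Y]$ and $|H|_D$. Since $|\bar b-1|d\le|r|$, we have $|T|_D^2\le2\sum(3r^2+2\Lambda^2f^2)$. The operator bounds follow from $\|L(1)\|_{\rm op}=n$. Finally, $|\langle V,TY\rangle|\le\sum p\|v_{ij}\|\le H[V]^{1/2}$. ∎

**Lemma A.2 (domination).** *There is a real matrix $N\succeq0$ with*
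$$
N\mathbf 1=0,\qquad N[Y]\le1,\qquad|N|_D\le1,\qquad\|N\|_{\rm op}\le n,
$$
*such that $\widetilde N=\nu_0I+N$ satisfies $H\preceq\beta\widetilde N$ and $\pm T\preceq\beta\widetilde N$ for some $1\le\beta\lesssim\Lambda\mathcal L$.*

*Proof.* Let $M=P+\mathrm iS=(H+\mathrm iT)/(C_0\Lambda)$, and use the notation of Lemma B.2. For a large absolute constant $C_0$, Lemma A.1(c) gives
$$
|M|_D\le1,\qquad\|M\|_{\rm op}\le n,\qquad P[Y]\le1,\qquad\|K_\nu^{-1}SY\|\le1\quad(\nu>0).
$$
Taking $\nu=n$ shows $\|MY\|^2\le8n$. Lemmas B.1(a) and B.2(a–c) then yield
$$
\nu\|G_\nu Y\|^2+\nu|G_\nu^*G_\nu|_D\lesssim\min\{1,n/\nu\},\qquad
\nu\|G_\nu\|_{\rm op}^2\le\min\{\nu,n^2/\nu\}.
$$
Define $N_0=\sum_{j\ge0}\nu_j\operatorname{Re}(G_{\nu_j}^*G_{\nu_j})$, with the real part taken entrywise. At most $\mathcal L$ indices have $\nu_j\le n$. Hence $N_0[Y]+|N_0|_D\lesssim\mathcal L$ and $\|N_0\|_{\rm op}\lesssim n$. Also $N_0\mathbf 1=0$, because $M\mathbf 1=0$.

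As $\nu G_\nu\to M$ for $\nu\to\infty$, Lemma B.2(e) telescopes to
$$
M=\nu_0G_{\nu_0}+\sum_{j\ge0}\nu_jG_{\nu_j}G_{\nu_{j+1}} .
$$
Each $G_\nu$ equals its transpose. For real $x$ it follows that
$$
|x^\top Mx|\le\nu_0\|x\|^2+\sum_{j\ge0}\nu_j\|G_{\nu_j}x\|\,\|G_{\nu_{j+1}}x\|\le\nu_0\|x\|^2+N_0[x].
$$
The left side dominates both $P[x]$ and $|S[x]|$. Take $N=N_0/(C_1\mathcal L)$ for a large absolute constant $C_1$. ∎

The next lemma is the core of the proof.

**Lemma A.3 (nearly length-preserving motions).** *For each column $x$ of $X$, there are $A^1,\dots,A^k\in\mathbb R^{n\times k}$ such that $V^a=xe_a^\top-A^a$ satisfy*
$$
\mathcal V:=\sum_a\big(\mathcal S(V^a)+\widetilde N[A^a]\big)\lesssim k^{3/4}\mathcal L^2 .
$$

*Proof.* In this proof $K_\nu=(\nu I+N)^{1/2}$.

**Step 1: duality.** Choose the $A^a$ to minimize $\mathcal V$, and assume $\mathcal V>0$. Let $\Omega^a$ be the Laplacian with weights $\langle y_{ij},v^a_{ij}\rangle/D_{ij}^2$, taken as zero when $D_{ij}=0$. The normal equations are $\Omega^aY=\widetilde NA^a$. They give
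$$
\sum_ax^\top\Omega^aYe_a=\mathcal V,\qquad
\sum_a|\Omega^a|_D^2\le2\mathcal V,\qquad
\sum_a\|K_{\nu_0}^{-1}\Omega^aY\|^2\le\mathcal V .
$$
Multiply each $\Omega^a$ by $\sqrt{k/(2\mathcal V)}$. Now
$$
\sum_a|\Omega^a|_D^2\le k,\qquad\sum_a\|K_\nu^{-1}\Omega^aY\|^2\le k\quad(\nu\ge\nu_0).\tag{2}
$$
Let $g$ be uniform on $\{\pm1\}^k$, and put $\Omega^g=k^{-1/2}\sum_ag_a\Omega^a$. Then
$$
\sqrt{k\mathcal V/2}=\sqrt k\;\mathbb E\,x^\top\Omega^gYg.\tag{3}
$$
It suffices to bound (3) by $O(k^{7/8}\mathcal L)$.

**Step 2: decomposing $x$.** Fix $g$, and apply Lemma B.2 to $M=N+\mathrm i\Omega^g$. Put
$$
h_g^2=1+|\Omega^g|_D^2+\|K_{\nu_0}^{-1}\Omega^gY\|^2 .
$$
By (2), $\mathbb Eh_g^2\le3$. For $\nu\ge\nu_0$, Lemma B.2(c) gives $\nu\|G_\nu Y\|^2\lesssim h_g^2$. Since $G_\nu\mathbf 1=0$, Lemmas B.1(b) and B.2(a,b) give
$$
\nu\|G_\nu Z\|^2\le\nu\|G_\nu Y\|^2+4|M|_D\lesssim h_g^2 .
$$
Consequently $\nu\|G_\nu x\|^2\le\nu\|G_\nu X\|^2\lesssim h_g^2$.

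Let $J\le\mathcal L$ be the least integer with $\nu_J\ge nk$. By Lemma B.2(e), $x=\sum_{j=0}^J\varphi_j+\varphi_\infty$, where
$$
\varphi_0=\nu_0R_{\nu_0}x,\qquad
\varphi_j=\nu_{j-1}R_{\nu_j}G_{\nu_{j-1}}x\quad(j\ge1),\qquad
\varphi_\infty=G_{\nu_J}x .
$$
These vectors depend on $g$. By Lemma B.2(d), together with $\nu_0\|x\|^2\le1$ for $j=0$,
$$
\|K_{\nu_j}\varphi_j\|+\|K_{\nu_j}^{-1}\Omega^g\varphi_j\|\lesssim h_g,\qquad
\|\varphi_\infty\|\lesssim h_g/\sqrt{nk}.\tag{4}
$$

**Step 3: decomposing $\Omega^aY$.** Fix $\nu=\nu_j$, and write $K=K_\nu$ and $\theta=k^{-1/8}$. Form $\mathbf M=\mathbf P+\mathrm i\mathbf S$ from $n\times n$ blocks indexed by $0,\dots,k$. Here $\mathbf P$ is block diagonal with every block equal to $N$. The only nonzero blocks of $\mathbf S$ are $\mathbf S_{0a}=\mathbf S_{a0}=\theta\Omega^a$. By (2), $|\mathbf M|_D\le2\sqrt k$.

Let $\mathbf K,\mathbf R,\mathbf G$ be the corresponding matrices of Lemma B.2. They do not depend on $g$. Write
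$$
\mathbf G\,(Y;0;\dots;0)=(U;W^1;\dots;W^k).
$$
Lemma B.2(c) and (2) give
$$
\|KU\|^2+\sum_a\|KW^a\|^2\le(1+\theta\sqrt k)^2\le4\theta^2k.\tag{5}
$$
Block $a$ of the identity $(\nu I+\mathbf M)\mathbf G=\mathbf M$ gives
$$
\Omega^aY=\Omega^aU+(\mathrm i\theta)^{-1}K^2W^a .
$$
For each point $i$, let $B_i\in\mathbb C^{k\times k}$ have as its $a$th row the $i$th row of $KW^a$. Define $q(g)\in\mathbb C^n$ by $q(g)_i=g^\top B_ig$. Then
$$
\sqrt k\,\Omega^gYg=\sqrt k\,\Omega^gUg+(\mathrm i\theta)^{-1}Kq(g).\tag{6}
$$

**Step 4: the matrices $B_i$ have nearly rank $\ell$.** Let $F$ consist of block rows $1,\dots,k$ and block column $0$ of $\mathbf{KG}$. Thus $FY=(KW^1;\dots;KW^k)$ and $F\mathbf 1=0$. Because $\mathbf K$ is block diagonal, $F$ is a submatrix of $-\nu\mathbf{KR}$. Lemma B.2(a,b) gives
$$
\|F\|_{\rm op}\le\sqrt\nu,\qquad|F|_D\le4\sqrt{k/\nu}.
$$

The $k$ rows of $FZ$ labelled by point $i$ form a $k\times\ell$ matrix. Let $\Pi_i$ be the orthogonal projector onto the complement of its column space. Let $\Pi$ act as $\Pi_i$ on the rows labelled $i$. Then $\Pi FZ=0$. Also $|\Pi|_D=0$, since $\Pi$ never mixes different points. Lemma B.1 gives
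$$
\sum_i\|\Pi_iB_i\|^2=\|\Pi FY\|^2\le4\|F\|_{\rm op}|F|_D\le16\sqrt k .
$$
The remaining part $(I-\Pi_i)B_i$ has rank at most $\ell$. Apply Lemma B.3 to both parts and use (5):
$$
\mathbb E\|q(g)\|^2\le32(k+2)\sqrt k+8(\ell+2)\theta^2k\lesssim k^{3/2}.\tag{7}
$$

**Step 5: summing.** Pair (6) with $\varphi_j$. By Cauchy–Schwarz, (4), (5) and (7),
$$
\sqrt k\,\big|\mathbb E\,\varphi_j^\top\Omega^gYg\big|
\lesssim\sqrt k\,\|KU\|+\theta^{-1}\big(\mathbb E\|q(g)\|^2\big)^{1/2}
\lesssim\theta k+\theta^{-1}k^{3/4}=2k^{7/8}.
$$

For the remainder, (2) and $\|\widetilde N\|_{\rm op}\le2n$ give $\sum_a\|\Omega^aY\|^2\le2nk$. Lemma B.3, applied at each point, gives $\mathbb E\|\sqrt k\,\Omega^gYg\|^2\le2nk(k+2)$. By (4), $\varphi_\infty$ contributes $O(\sqrt k)$ to (3). Summing over the $J+1\le2\mathcal L$ levels finishes the proof. ∎

**Completing the proof of Theorem 1.** Fix a column $x$ of $X$, and take the motions of Lemma A.3. Since $\pm T\preceq\beta\widetilde N$,
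$$
\sum_aT[V^a]\ge kT[x]-2\beta\big(k\widetilde N[x]\,\mathcal V\big)^{1/2}-\beta\mathcal V .
$$
Combining this with Lemma A.1(b) and $H\preceq\beta\widetilde N$ gives
$$
T[x]\lesssim\beta\Big(\widetilde N[x]/k+k^{-1/4}\mathcal L^2+k^{-1/8}\mathcal L\,\widetilde N[x]^{1/2}\Big).
$$

Lemma B.1(b) gives $N[Z]\le3$, so $\widetilde N[X]\le1+2N[Z]+2N[Y]\le9$. Put $\zeta=\sqrt\ell\,k^{-1/8}\mathcal L=\tau^2/\mathcal L$, and note that $1/k\le\zeta\le1$. Summing over the $\ell$ columns with Cauchy–Schwarz,
$$
T[X]\lesssim\beta\,(1/k+\zeta^2+\zeta)\lesssim\Lambda\mathcal L\zeta=\tau .
$$
Lemma A.1(a) now gives $1-\sigma(Z)\lesssim\tau$. ∎

### A.2 Proofs of Corollary 1 and Theorem 2

Both statements are trivial if $\sigma(Y)\le\sigma(Z)$, so assume otherwise. We first record a consequence of Theorem 1.

Suppose $\rho(Y,Z)\le\rho_0$. Put $\lambda=\log(2\ell\rho_0/\varepsilon)$ and write $k=m\,\ell^4\varepsilon^{-16}\lambda^{16}$ with $m\ge1$. Then $\log(2k\rho_0)\le32\lambda+\log m$. The coefficient of $\sigma(Y)$ in Theorem 1 is thus at most $C\varepsilon m^{-1/16}(32+\log m)$. Once $m$ exceeds an absolute constant, this is at most $\varepsilon/2$, and so $\sigma(Y)\le(1+\varepsilon)\sigma(Z)$. It remains to bound $\rho$.

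*Corollary 1.* Let $Z$ attain $\mathrm{OPT}_\ell$. Since $\sigma(Z)\le\sigma(0)=\|\delta\|^2$, we have $n\|Z\|^2=\sum d^{*2}\le4\|\delta\|^2$. If $\sigma(Y)>\eta\|\delta\|^2$, the choice $Q=0$ gives $\rho\le4/\eta$. ∎

*Theorem 2.* Write $\kappa=\kappa(Z)$, let $R$ be its numerator, and put $\mu=\lambda_{\min}(Z^\top Z)=nR^2/\kappa^2$. By (1), $y_i=\frac1n\sum_{j\ne i}\delta_{ij}u_{ij}$, so $d_{ij}\le2R$.

The matrix $E=ZZ^\top-YY^\top$ is the double centering of $\frac12(d_{ij}^2-d_{ij}^{*2})$. Since $\sum(d-d^*)^2\le4\sigma(Y)$, we get $\|E\|\lesssim R\sqrt{\sigma(Y)}$.

Take a polar decomposition $Y^\top Z=Q\Sigma$ with $Q^\top Q=I_\ell$ and $\Sigma\succeq0$. With $\Delta=Z^\top Z-\Sigma$,
$$
Z^\top EZ=Z^\top Z\Delta+\Delta\Sigma,\qquad EZ=Z\Delta+(Z-YQ)\Sigma .
$$
Pairing the first identity with $\Delta$ gives $\|\Delta\|\le\|Z\|^2\|E\|/\mu$.

If $\|\Delta\|\le\mu/2$, then $\Sigma\succeq\frac\mu2I$, and the second identity gives
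$$
\|Z-YQ\|\le\frac{2\|Z\|}{\mu}\big(\|E\|+\|\Delta\|\big).
$$
If $\|\Delta\|>\mu/2$, the same bound holds trivially with $0$ in place of $Q$. The right side is at most $4\|Z\|^3\|E\|/\mu^2$. Since $\|Z\|^2\le nR^2$, we conclude that $\rho\lesssim\kappa^8$. ∎

### A.3 Proof of Theorem 3

We vary the edge directions $u_{ij}$, as in the sphere formulation of McRae (2025), using the averaged tangent directions of Mei et al. (2017).

Consider antisymmetric fields $\xi_{ij}=-\xi_{ji}$ with values in a Euclidean space, normed by $\|\xi\|^2=\sum\|\xi_{ij}\|^2$. Let $\mathcal P$ be the orthogonal projection onto fields of the form $v_i-v_j$, and put $\chi(\xi)=\|\xi-\mathcal P\xi\|$. The projection has $v_i=\frac1n\sum_{j\neq i}\xi_{ij}$, and expanding the squares gives
$$
\chi(\xi)^2=\frac1n\sum_{i<j<m}\|\xi_{ij}+\xi_{jm}+\xi_{mi}\|^2.\tag{8}
$$
By (1), $\mathcal P(\delta u)=du$, so $\chi(\delta u)^2=\sigma(Y)$.

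Let $z\in\mathbb R^n$ attain $\mathrm{OPT}_1$, and relabel the points so that $z_1\ge\dots\ge z_n$. Put $s_{ij}=1=-s_{ji}$ for $i<j$. Then $\chi(\delta s)^2\le\mathrm{OPT}_1$.

**Step 1: second-order stationarity.** Suppose $\psi_{ij}\perp u_{ij}$ for all pairs, and let $v=\mathcal P(\delta\psi)$. Cauchy–Schwarz and (1) give
$$
\|v\|^2=\sum\delta\,\langle\psi,(I-uu^\top)v\rangle\le\Big(\sum\delta d\,\|\psi_{ij}\|^2\Big)^{1/2}\|v\| .
$$
Apply this to each column of $s(I-uu^\top)$ and add the squared bounds. Since $\sum\delta^2-\sum\delta d=\sigma(Y)$,
$$
(k-1)\sigma(Y)\le\chi\big(\delta s(I-uu^\top)\big)^2=(k-2)\chi(\delta s)^2+\chi(\delta s\,uu^\top)^2.\tag{9}
$$
The equality uses $\operatorname{tr}uu^\top=1$.

**Step 2: one triangle.** Fix $i<j<m$, and write $u=u_{im}$, $h=u_{ij}-u$ and $h'=u_{jm}-u$. The cyclic sums of $\delta s$ and $\delta u$ around the triangle are
$$
\alpha=\delta_{ij}+\delta_{jm}-\delta_{im},\qquad w=\alpha u+\delta_{ij}h+\delta_{jm}h' .
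$$
The cyclic sum of $\delta s\,uu^\top$ equals
$$
-\alpha uu^\top+uw^\top+wu^\top+\big(\delta_{ij}hh^\top+\delta_{jm}h'h'^\top\big).
$$
The last bracket is positive semidefinite. Its trace is $2(\alpha-\langle w,u\rangle)$, because $\|h\|^2=-2\langle h,u\rangle$ and likewise for $h'$. The whole expression therefore has norm at most $3|\alpha|+4\|w\|$.

By (8) and $(3|\alpha|+4\|w\|)^2\le21\alpha^2+28\|w\|^2$,
$$
\chi(\delta s\,uu^\top)^2\le21\,\mathrm{OPT}_1+28\,\sigma(Y).
$$
Substituting in (9) gives $(k-29)\sigma(Y)\le(k+19)\mathrm{OPT}_1$. ∎

## B. Matrix lemmas

We keep the normalization $\sum f^2\le4$ of Appendix A.1. A complex matrix is *labelled* if each row and column $p$ is assigned a point $\pi(p)\in\{1,\dots,n\}$. In a matrix made of $n\times n$ blocks, the label is the index within the block. Define
$$
|M|_D^2=\sum_{p,q}D_{\pi(p)\pi(q)}^2|M_{pq}|^2 .
$$
Let $\Xi_t$ be the diagonal matrix whose $p$th entry is coordinate $t$ of $(y_{\pi(p)},z_{\pi(p)})\in\mathbb R^{k+\ell}$. With $\partial_tM=\Xi_tM-M\Xi_t$, we have $|M|_D^2=\sum_t\|\partial_tM\|^2$. Commutator forms of this kind are standard in noncommutative potential theory (Davies and Lindsay, 1992).

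**Lemma B.1.**

*(a) For compatibly labelled matrices, $|MM'|_D\le\|M\|_{\rm op}|M'|_D+|M|_D\|M'\|_{\rm op}$.*

*(b) If $S\in\mathbb R^{n\times n}$ is symmetric and $S\mathbf 1=0$, then $|S[Z]-S[Y]|\le2|S|_D$. Consequently, if $G$ has columns labelled $1,\dots,n$ and $G\mathbf 1=0$, then*
$$
\big|\,\|GZ\|^2-\|GY\|^2\big|\le4\|G\|_{\rm op}|G|_D .
$$

*Proof.* Part (a) is the Leibniz rule for $\partial_t$. For (b), $S\mathbf 1=0$ gives
$$
S[Z]-S[Y]=-\sum_{i<j}S_{ij}f_{ij}(d_{ij}+d^*_{ij}).
$$
Use $d+d^*\le\sqrt2D$ and Cauchy–Schwarz. For the last claim, take $S=\operatorname{Re}(G^*G)$ and apply (a). ∎

**Lemma B.2.** *Let $P\succeq0$ and $S$ be real symmetric labelled matrices, and let $M=P+\mathrm iS$. For $\nu>0$, put*
$$
K_\nu=(\nu I+P)^{1/2},\qquad R_\nu=(\nu I+M)^{-1},\qquad G_\nu=MR_\nu=I-\nu R_\nu .
$$

*(a) $\|K_\nu R_\nu K_\nu\|_{\rm op}\le1$. Hence $\|K_\nu R_\nu\|_{\rm op}\le\nu^{-1/2}$ and $\|R_\nu\|_{\rm op}\le\nu^{-1}$. Also $\|G_\nu\|_{\rm op}\le\min\{1,\|M\|_{\rm op}/\nu\}$.*

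*(b) $|G_\nu|_D\le|M|_D/\nu$ and $|\nu K_\nu R_\nu|_D\le2|M|_D/\sqrt\nu$.*

*(c) For real $V$, $\sqrt\nu\,\|G_\nu V\|\le\|K_\nu G_\nu V\|\le P[V]^{1/2}+\|K_\nu^{-1}SV\|$.*

*(d) If $\varphi=R_\nu\xi$, then $\|K_\nu\varphi\|+\|K_\nu^{-1}S\varphi\|\le3\|\xi\|/\sqrt\nu$.*

*(e) $G_\nu-G_{2\nu}=\nu R_{2\nu}G_\nu$ and $2\nu G_{2\nu}-\nu G_\nu=\nu G_\nu G_{2\nu}$.*

*Proof.* We omit the subscript $\nu$.

(a) We have $KRK=(I+\mathrm iK^{-1}SK^{-1})^{-1}$, and $K^{-1}SK^{-1}$ is real symmetric. The bound $\|G\|_{\rm op}\le1$ follows from
$$
\|(\nu I+M)v\|^2=\nu^2\|v\|^2+2\nu\,v^*Pv+\|Mv\|^2\ge\|Mv\|^2 .
$$

(b) The first bound follows from $\partial_tR=-R(\partial_tM)R$. Next, $K(\partial_tK)+(\partial_tK)K=\partial_tP$ and $K\succeq\sqrt\nu I$, so $|K|_D\le|P|_D/(2\sqrt\nu)$. Since $|P|_D\le|M|_D$, the second bound follows from $\partial_t(KR)=(\partial_tK)R-KR(\partial_tM)R$.

(c) Write $KGV=(KRK)K^{-1}(P+\mathrm iS)V$, and use $PK^{-2}P\preceq P$.

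(d) Part (a) gives $\|K\varphi\|\le\|\xi\|/\sqrt\nu$. Then use $\mathrm iS\varphi=\xi-K^2\varphi$.

(e) Both are identities between rational functions of $M$. ∎

**Lemma B.3.** *If $g$ is uniform on $\{\pm1\}^k$ and $B\in\mathbb C^{k\times k}$, then $\mathbb E|g^\top Bg|^2\le(\operatorname{rank}B+2)\|B\|^2$.*

*Proof.* The expectation equals $|\operatorname{tr}B|^2+\sum_{a<a'}|B_{aa'}+B_{a'a}|^2$. The first term is at most $\operatorname{rank}(B)\|B\|^2$, and the second is at most $2\|B\|^2$. ∎
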